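# Piecewise Linear Symplectic Geometry by Local Repair, with Exactness and Locality Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the piecewise linear (PL) approximation problem for Lagrangian submanifolds and symplectomorphisms in every dimension. Every closed Lagrangian submanifold of $\mathbb R^{2n}$ is a limit, together with its tangent planes, of polyhedral Lagrangian submanifolds. This was known for two-dimensional tori. Every compactly supported symplectomorphism is a $W^{1,\infty}$ limit of compactly supported PL symplectomorphisms. We deduce that every closed symplectic manifold has an atlas of bi-Lipschitz Darboux charts with PL transition maps, and that the resulting PL symplectic manifold is canonical. The method comes from the localized patches with which Fu and Li repair ReLU networks. We extend these patches to $C^1$ piecewise quadratic functions, with a bound on second derivatives that does not depend on the number of pieces. A symplectic object can then be made PL one region at a time, without disturbing the regions already treated.

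## 1 Introduction

Smooth manifolds, submanifolds and maps can be replaced by PL ones [16]. The basic operation is to sample at the vertices of a fine mesh and interpolate. In symplectic geometry this operation fails. For instance, a simplex inscribed in a Lagrangian submanifold is almost never Lagrangian, and moving the vertices to correct this means solving one quadratic equation for every triangle of the mesh. We consider the problem of *PL symplectic approximation*: given a smooth symplectic object, find a nearby PL object that satisfies the symplectic condition exactly. Previous work follows three lines.

1. *Approximating Hamiltonian maps.* Gratza [6] obtained uniform approximations of Hamiltonian diffeomorphisms of flat spaces by PL symplectic maps.

2. *Solving the mesh equations.* Jauberteau, Rollin and Tapie [8] approximated isotropic 2-tori in $\mathbb R^{2n}$ by PL isotropic tori. Rollin [11] obtained convergence of the tangent planes as well. The analysis uses quadrangulations of the 2-torus.

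3. *Approximating the form.* Bertelson and Distexhe [2] showed that symplectic manifolds can be $C^0$-approximated by triangulated manifolds with piecewise constant symplectic forms. They match the volume form exactly, and leave open whether the symplectic form can be matched.

As far as we know, three questions have remained open: whether Lagrangians of arbitrary dimension have polyhedral approximations, whether arbitrary symplectomorphisms have PL approximations with converging derivatives, and whether every closed symplectic manifold has a PL symplectic atlas. What is missing in each case is a *relative* construction, one that enlarges the set where an object is PL without spoiling it.

Fu and Li [5] address a similar need for neural networks. They correct a ReLU network on one polytope by adding a patch, which a steep PL gate switches off nearby. They treat several polytopes by patching successive differences. Their patch cannot be applied directly here, because it does not preserve the property of being a gradient. Our key step is to *apply their patch to one partial derivative of a generating function, integrate, and cancel what is left over by induction on the dimension*. Averaging many steep patches then removes the large derivatives that steepness creates. Table 1 compares the outcome with earlier results.

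| | This paper | [6] | [8, 11] | [2] |
|---|---|---|---|---|
| Objects | Lagrangians, maps, manifolds | Hamiltonian maps | isotropic tori | manifolds |
| Dimension of the object | any | any | 2 | any |
| Symplectic condition | exact | exact | exact | form is perturbed |

*Table 1: Results on PL symplectic approximation.*

Our contributions are the following.

- We prove a local patching theorem for $C^1$ piecewise quadratic functions, with a constant independent of the number and shape of the pieces.
- We prove relative PL approximation theorems for Lagrangian immersions and for symplectomorphisms.
- We construct a canonical PL symplectic structure on every closed symplectic manifold. The triangulating homeomorphism is exactly symplectic and bi-Lipschitz. The stricter requirement of [2], that it also be smooth on each closed simplex, is not achieved (Section 6.1).

## 2 Background

### 2.1 PL Maps and Splines

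Write $\sigma(t)=\max(t,0)$, and let $N_\delta(Z)$ be the open $\delta$-neighborhood of $Z$. A *polyhedron* is a subset of Euclidean space in which every point has a relative neighborhood that is a finite union of convex polytopes. A continuous map on an open set is PL if and only if its graph is a polyhedron. Open subsets of polyhedra, and their images under PL homeomorphisms, are polyhedra [12].

A *spline* on an open set $U\subset\mathbb R^d$ is a $C^1$ function with PL gradient. Locally, it is a polynomial of degree at most two on each cell of a finite hyperplane arrangement. Splines are preserved by linear combinations and affine substitutions. We write $\mathcal S(U)$ for the splines on $U$, and $\mathcal S_c(U)$ for those with compact support, extended by zero. The $W^{2,\infty}(U)$ norm is $\|\cdot\|_U$, and we omit $U$ when $U=\mathbb R^d$.

Such functions have been used to interpolate finite data [10, 13, 15]. We will need to reproduce a given spline on an entire compact set.

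### 2.2 Simplex Splines

A finite set $P\subset\mathbb R^d$ with $|P|\ge d+1$ is in *general position* if any $d+1$ of its points are affinely independent. The *simplex spline* $M_P$ is the density of a convex combination of $P$ whose weights are uniformly distributed on the standard simplex. Its support is $\operatorname{conv}P$. We use the following result.

**Fact** (de Boor [3], Micchelli [9]). *If $P$ is in general position and $|P|=d+1+k$ with $k\ge1$, then $M_P\in C^{k-1}(\mathbb R^d)$. It is a polynomial of degree at most $k$ on each cell of the arrangement of hyperplanes spanned by $d$ points of $P$.*

### 2.3 Lipschitz Symplectic Maps

On $\mathbb R^{2n}$ let $\omega_0=\sum_i du_i\wedge dv_i$. Manifolds have no boundary. The terms Lipschitz and bi-Lipschitz are meant locally, and identities between pulled-back forms hold almost everywhere. A Lipschitz map $f:(X,\omega)\to(Y,\omega')$ is *symplectic* if $f^*\omega'=\omega$.

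For Lipschitz maps $f_j$ and a smooth map $f$, we write $f_j\to f$ if the maps converge locally uniformly and, in coordinates, their derivatives converge in $L^\infty$ on compact sets. Statements about sequences are made for all large $j$. *Fixed* means independent of $j$.

**Lemma 1.**

*(a) If $f_j\to f$ and $g_j\to g$, then $g_j\circ f_j\to g\circ f$.*

*(b) Let $f_j\to f$, where $f$ is a diffeomorphism of $X$ onto an open set. Let $V\subset X$ be open with compact closure. Then $f_j|_V$ is eventually a bi-Lipschitz open embedding, its image eventually contains any given compact subset of $f(V)$, and its inverse converges to $f^{-1}$. If $f_j=f$ off a fixed compact set, then $f_j$ is eventually a bi-Lipschitz homeomorphism onto $f(X)$.*

*(c) Let $f,g$ be Lipschitz and let $\omega,\omega'$ be smooth 2-forms with $g^*\omega'=\omega$. Then $(g\circ f)^*\omega'=f^*\omega$.*

These facts are standard, and (c) belongs to Whitney's theory of flat forms [17]. The Appendix includes proofs.

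### 2.4 Problem Definition

**Definition 1 (PL model).** A *PL Darboux atlas* on a smooth symplectic manifold $(X,\omega)$ is a finite family of bi-Lipschitz symplectic open embeddings $O_i\to\mathbb R^{2n}$ whose domains form an open cover of $X$ and whose transition maps are PL. A *PL model* is a sequence of such atlases $\{\alpha_{i,j}\}_i$, with fixed domains $O_i$, such that each $\alpha_{i,j}$ converges to a smooth Darboux chart $\alpha_i$.

Open subsets of $\mathbb R^{2n}$ and flat symplectic tori have constant PL models.

**Definition 2 (Polyhedral map).** Given a PL Darboux atlas on $X$, a map $\iota:L\to X$ is *polyhedral at $x$* if, read in a chart of the atlas, it embeds an open neighborhood of $x$ onto a polyhedron.

This does not depend on the chart. For the $j$-th term of a sequence, the words polyhedral and PL refer to the $j$-th atlas of the model. Our tasks are to approximate Lagrangian immersions by polyhedral ones, to approximate symplectomorphisms by PL ones, and to construct PL models.

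### 2.5 From Lagrangians to Splines

Let $w$ be a Lipschitz map from a ball in $\mathbb R^n$ to $\mathbb R^n$. The map $u\mapsto(u,w(u))$ pulls $\omega_0$ back to zero exactly when $w=\nabla S$ for a function $S$, its classical generating function. The graph is then a polyhedron exactly when $S$ is a spline. Locally, our problem is therefore linear.

### 2.6 Repair Desiderata

We regard the points where an object is not yet PL as the points to be repaired. A repair step should have four properties.

**Exactness:** The symplectic or Lagrangian condition continues to hold.

**Locality:** Nothing changes away from the region being repaired.

**No side effect:** Nothing changes near the regions already repaired.

**Small change:** The change and its derivative are small, however many pieces the earlier steps created.

## 3 Our Approach

We first construct gates for splines. We then use them to patch a single region, and then several regions.

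### 3.1 Running Example

Let $p(x)=x_1^2/2$ on the strip $|x_1|<1$. Suppose we want to keep $p$ for $x_2\ge1$ and switch it off for $x_2\le-1$. The patch of Fu and Li for a function $f$ is

$$\tilde f=\sigma(f+Kg-K)-\sigma(-f+Kg-K),\tag{1}$$

where $g$ is a PL function with values in $[0,1]$ and $K\ge\sup|f|$. It equals $f$ where $g=1$, and it vanishes where $g=0$ or $f=0$.

Applying (1) to the components of $\nabla p=(x_1,0)$ gives a field that is not a gradient. Multiplying $p$ by a smooth cutoff gives a function that is not a spline. Consider instead

$$G(x_1,s)=\tfrac14\big[\sigma(s+x_1)^2-2\sigma(s)^2+\sigma(s-x_1)^2\big].$$

This spline equals $p$ for $s\ge1$ and $0$ for $s\le-1$. So $G(x_1,\gamma x_2)$ is a patch for every $\gamma\ge1$. Its second derivative in $x_2$ is $\pm\gamma^2/2$ on two adjacent intervals of equal length. These large values cancel when many translates in $x_2$ are averaged. We now carry out both steps for an arbitrary spline.

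### 3.2 Transverse Functions

Let $Z\subset\mathbb R^d$ be open and let $I\ni0$ be an open interval. A hyperplane in $(z,t)$-space is *vertical* if it is parallel to the $t$-axis. A PL function on $Z\times I$ is *transverse* if, on each compact box, it is locally affine off finitely many nonvertical hyperplanes.

**Lemma 2.** *If $f$ is transverse, then $\int_0^t f(z,s)\,ds$ is a spline. If $p$ is a spline, then $\partial_tp$ is transverse.*

A sufficiently steep patch (1), with $g$ depending only on $t$, preserves transversality. This is what allows us to integrate it.

### 3.3 Gates

A *gate* for $p\in\mathcal S_c(\mathbb R^d)$ is a spline $G$ on $\mathbb R^d\times\mathbb R$ with

$$G(x,s)=0\quad(s\le0),\qquad G(x,s)=p(x)\quad(s\ge1).$$

It is *carried by $V$* if $G(x,\cdot)=0$ for $x$ outside a compact subset of $V$. The variable $s$ plays the role of $g$ in (1).

**Lemma 3.** *If $V$ is open and convex, every $p\in\mathcal S_c(V)$ has a gate carried by $V$.*

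To avoid side effects, we need gates that also vanish in the holes of the support of $p$. We obtain them by splitting $p$ along the faces of a cubical grid. The next lemma treats one face.

**Lemma 4.** *Let $B\subset\mathbb R^k$ be an open box and $I=(-\eta,\eta)$. Let $p\in\mathcal S(\mathbb R^k\times I^m)$ vanish outside $B_0\times I^m$, where $B_0\subset B$ is compact. Then some $h\in\mathcal S_c(B\times I^m)$ equals $p$ on $\mathbb R^k\times J^m$, for a smaller symmetric open interval $J$.*

**Lemma 5.** *Let $p\in\mathcal S(U)$, let $C\subset U$ be compact, and let $\delta>0$. There are finitely many open boxes $V_\tau\subset N_\delta(\operatorname{supp}p)$ and splines $h_\tau\in\mathcal S_c(V_\tau)$ with $\sum_\tau h_\tau=p$ on $C$. Consequently, every $p\in\mathcal S_c(\mathbb R^d)$ has a gate carried by $N_\delta(\operatorname{supp}p)$.*

### 3.4 Single-Region Repairs

Fix a smooth nondecreasing function $\phi$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Write a closed box as $\mathcal A=\{\ell_1\ge1,\dots,\ell_{2d}\ge1\}$ with affine $\ell_i$, and put

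$$\chi_{\mathcal A}=\prod_i\phi(\ell_i),\qquad \mathcal A^+=\{\ell_1\ge-1,\dots,\ell_{2d}\ge-1\}.$$

For steep $\ell_i$, the box $\mathcal A^+$ is only slightly larger than $\mathcal A$. Along each wall we replace $p$ by an average of the patches $G(x,\gamma(\ell_i(x)-t))$ over finitely many values of $t$. Spreading a transition over many layers is in the spirit of De Giorgi's averaging argument [4].

**Lemma 6.** *For $p\in\mathcal S_c(\mathbb R^d)$ and $\delta>0$, there is a spline $h$ with*

$$h=p\ \text{ on }\mathcal A,\qquad \operatorname{supp}h\subset\mathcal A^+\cap N_\delta(\operatorname{supp}p),\qquad \|h-\chi_{\mathcal A}p\|\le\delta .$$

### 3.5 Multi-Region Repairs

Patches on overlapping boxes $\mathcal A_1,\dots,\mathcal A_m$ cannot simply be added. As in [5], each patch supplies only what its predecessors left out. Starting from a compactly supported spline $r_0$, set

$$h_l=\text{the patch of Lemma 6 for }(r_{l-1},\mathcal A_l),\qquad r_l=r_{l-1}-h_l.\tag{2}$$

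The support of the residual grows by at most $\delta$ per step. Later patches therefore affect only a thin margin of each earlier box.

## 4 Theoretical Guarantees

We state the results here. All proofs are in the Appendix.

### 4.1 Locality with a Uniform Bound

**Theorem 1 (Local Patching).** *Let $C\subset U\subset\mathbb R^d$, with $C$ compact and $U$ open. There is a constant $\Lambda=\Lambda(C,U)$ such that for every $p\in\mathcal S(U)$ some $h\in\mathcal S_c(U)$ satisfies*

$$h=p\ \text{ on }C,\qquad \|h\|\le\Lambda\|p\|_U .$$

### 4.2 Exact Repair without Side Effects

**Theorem 2 (Lagrangian Repair).** *Let $(X,\omega)$ have a PL model, and let $\iota:L\to X$ be a smooth Lagrangian immersion. Let $C\subset L$ be compact. Let $D\subset L$ be closed, possibly empty, and suppose that $\iota$ is polyhedral on a fixed neighborhood of $D$ for all $j$. Then there are Lipschitz maps $\iota_j\to\iota$ such that*

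1. *$\iota_j^*\omega=0$;*
2. *$\iota_j$ is polyhedral on a fixed neighborhood of $C\cup D$;*
3. *$\iota_j=\iota$ on a fixed neighborhood of $D$ and off a fixed compact set.*

**Theorem 3 (Repair of Maps).** *Let $F:X\to Y$ be a smooth symplectomorphism between manifolds with PL models. Let $C\subset X$ be compact, and suppose that $F$ is PL on a fixed neighborhood of a closed, possibly empty, set $D$ for all $j$. Then there are bi-Lipschitz symplectic homeomorphisms $F_j\to F$ that are PL on a fixed neighborhood of $C\cup D$. They agree with $F$ near $D$ and off a fixed compact set.*

### 4.3 Completeness

**Theorem 4 (Existence and Uniqueness).** *Every closed symplectic manifold has a PL model. Given two PL models, there is $j_0$ such that, for all $j,k\ge j_0$, the $j$-th atlas of the first and the $k$-th atlas of the second are related by a PL symplectic homeomorphism.*

The construction follows the chart-by-chart scheme of Whitehead [16].

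> **Algorithm 1: Repairing a Darboux atlas**
>
> **Input:** Smooth Darboux charts $\beta_1,\dots,\beta_m$, and compact subsets of their domains that cover the manifold.
>
> 1. Start with the atlas $\{\beta_1\}$.
> 2. For $l=2,\dots,m$, apply Theorem 3 to the identity map of the overlap, from the current atlas to $\beta_l$. Shrink the domains slightly and add the chart $\beta_l\circ F_j$.
>
> **Output:** A PL model.

## 5 Applications

### 5.1 Polyhedral Lagrangians

**Corollary 1.** *For every closed smooth Lagrangian submanifold $L\subset\mathbb R^{2n}$, the inclusion is a $W^{1,\infty}$ limit of embeddings whose images are PL submanifolds made of finitely many Lagrangian simplices.*

### 5.2 Symplectic ReLU Networks

**Corollary 2.** *Every smooth symplectomorphism $F$ of $\mathbb R^{2n}$ with compact support in an open set $V$ is a $W^{1,\infty}$ limit of PL symplectomorphisms with compact support in $V$. Each of them is computed exactly by a ReLU network. If $F$ is affine near a polytope, they can be chosen to agree with $F$ there.*

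We do not assume that $F$ is generated by a compactly supported Hamiltonian.

### 5.3 Symplectic Triangulations

**Corollary 3.** *For every closed symplectic manifold $(X,\omega)$, there are a finite simplicial complex $\mathcal K$ and a bi-Lipschitz homeomorphism $\Psi:|\mathcal K|\to X$ such that $\Psi^*\omega$ is a constant symplectic form on each top-dimensional simplex. These forms agree on common faces, and near every point a PL chart carries them to $\omega_0$. The complex $\mathcal K$ also underlies a smooth triangulation of $X$.*

## 6 Discussion

### 6.1 Regularity of the Triangulation

Corollary 3 provides two homeomorphisms from $|\mathcal K|$ to $X$. One is exactly symplectic and bi-Lipschitz. The other is smooth on every simplex. We do not prove that one map can have both properties, so the triangulation problem in the precise form of [2] is not settled here. Nor do we prove a PL Darboux theorem for arbitrary piecewise constant forms. Our forms have PL Darboux charts by construction.

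### 6.2 Number of Pieces

The constant in Theorem 1 does not depend on the complexity of $p$. The slope $\gamma$ and the number of averaged patches do, and we have not bounded the size of the final complex.

## 7 Conclusion

Localized patching extends from ReLU networks to $C^1$ quadratic splines, with uniform control of second derivatives. This yields exact PL approximations of Lagrangians and symplectomorphisms in all dimensions, and a canonical PL symplectic structure on each closed symplectic manifold. Smoothness on closed simplices and bounds on the number of pieces are natural next questions.

## References

[1] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[2] M. Bertelson, J. Distexhe. PL approximations of symplectic manifolds. *J. Symplectic Geom.*, 2024.

[3] C. de Boor. Splines as linear combinations of B-splines: a survey. In *Approximation Theory II*, 1976.

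[4] E. De Giorgi. Sulla convergenza di alcune successioni d'integrali del tipo dell'area. *Rend. Mat.* 8, 1975.

[5] F. Fu, W. Li. Sound and complete neural network repair with minimality and locality guarantees. arXiv:2110.07682, 2021.

[6] B. Gratza. *Piecewise linear approximations in symplectic geometry.* PhD thesis, ETH Zürich, 1998.

[7] J. F. P. Hudson. *Piecewise Linear Topology.* Benjamin, 1969.

[8] F. Jauberteau, Y. Rollin, S. Tapie. Discrete geometry and isotropic surfaces. *Mém. Soc. Math. Fr.* 161, 2019.

[9] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* 10, 1980.

[10] M. J. D. Powell, M. A. Sabin. Piecewise quadratic approximations on triangles. *ACM Trans. Math. Software* 3, 1977.

[11] Y. Rollin. Polyhedral approximation by Lagrangian and isotropic tori. *J. Symplectic Geom.* 20, 2022.

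[12] C. P. Rourke, B. J. Sanderson. *Introduction to Piecewise-Linear Topology.* Springer, 1972.

[13] T. Sorokina, A. J. Worsey. A multivariate Powell–Sabin interpolant. *Adv. Comput. Math.* 29, 2008.

[14] A. Pinkus. *Ridge Functions.* Cambridge University Press, 2015.

[15] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.

[16] J. H. C. Whitehead. On $C^1$-complexes. *Ann. of Math.* 41, 1940.

[17] H. Whitney. *Geometric Integration Theory.* Princeton University Press, 1957.

## 8 Appendix

### 8.1 Proofs of Lemmas

**Proof of Lemma 1.** (a) In coordinates,

$$g_j\circ f_j-g\circ f=(g_j-g)\circ f_j+(g\circ f_j-g\circ f).$$

The first term has local Lipschitz constant tending to zero. The second has derivative $Dg(f_j)Df_j-Dg(f)Df$, which tends to zero in $L^\infty$ on compact sets.

(b) By (a) we may take $f$ to be the identity. On a coordinate ball, $f_j=\mathrm{id}+e_j$ with $\sup|e_j|\to0$ and $\operatorname{Lip}e_j\to0$. By the contraction principle, $f_j$ is injective and open there, and it covers any given smaller concentric ball. Its inverse differs from the identity by a map with Lipschitz constant at most $\operatorname{Lip}e_j/(1-\operatorname{Lip}e_j)$. Cover $\overline V$ by finitely many of the smaller balls. Uniform convergence prevents distant points from having the same image, which gives injectivity on $V$. For the last claim, take $V$ to contain the fixed compact set.

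(c) Work in coordinates. By Fubini's theorem, almost every small vector $a$ has the following property: for almost every $x$, the map $g$ is differentiable at $f(x)+a$ and $g^*\omega'=\omega$ holds there. For such $a$, the chain rule gives

$$(g\circ(f+a))^*\omega'=(f+a)^*\omega.$$

Let $a\to0$ through such vectors. The maps converge uniformly with bounded Lipschitz constants. Under this convergence, the products $dy\wedge dz=d(y\,dz)$ of differentials of components converge as distributions. Being bounded, they converge weak-$*$ in $L^\infty$. The coefficients of the forms converge uniformly, so the identity passes to the limit. ∎

**Proof of Lemma 2.** Work on a compact box whose $t$-range contains $0$. The nonvertical hyperplanes are graphs $t=a_i(z)$. Include $t=0$ and the two ends of the box among them. Subdivide the base into polytopes on which the order of the $a_i$ is constant. Between consecutive graphs $f$ is affine, so $F=\int_0^tf\,ds$ is a polynomial of degree at most two there.

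For every $z$, the function $f$ is affine near $(z,s)$ for all but finitely many $s$. By dominated convergence, $\nabla_zF=\int_0^t\nabla_zf\,ds$ exists and is continuous. Since $\partial_tF=f$ is also continuous, $F$ is a spline.

For the second claim, choose an arrangement on whose cells $p$ is polynomial. Suppose two cells share a facet in $\{\ell=0\}$. Since $p$ is $C^1$, their polynomials differ by a multiple of $\ell^2$. If this hyperplane is vertical, they have the same $t$-derivative. Hence $\partial_tp$ is a single affine function on each cell cut out of the box by the nonvertical hyperplanes alone. ∎

**Proof of Lemma 3.** If $d=0$, multiply the constant $p$ by the primitive of a hat function of integral one supported in $[0,1]$. Now let $d\ge1$.

*Step 1: a knot insertion identity.* This is a form of Micchelli's recurrence [9]. Let $P\cup\{o\}$ be in general position, with $|P|=N\ge d+1$. Let $Y$ have density $M_P$, and let $r\in[0,1]$ be independent with density $Nr^{N-1}$. Then $W=o+r(Y-o)$ has density $M_{P\cup\{o\}}$. For a test function $\psi$, integrating $\frac{d}{dr}[r^N\psi(o+r(Y-o))]$ over $[0,1]$ gives

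$$\mathbb E\big[N\psi(W)+(W-o)\cdot\nabla\psi(W)\big]=N\,\mathbb E\,\psi(Y).$$

Integrating by parts,

$$\big(N-d-(x-o)\cdot\nabla\big)M_{P\cup\{o\}}=N\,M_P.\tag{3}$$

*Step 2: $p$ is a combination of simplex splines.* Triangulate a polytope in $V$ that contains $\operatorname{supp}p$, so that $p$ is polynomial on each $d$-simplex. Identify each such simplex with its vertex set $\tau$. Choose $o_1,o_2\in V$ so that every $P_\tau=\tau\cup\{o_1,o_2\}$ consists of $d+3$ points in general position. Put $E_k=k-(x-o_k)\cdot\nabla$ for $k=1,2$.

The function $E_2p$ is continuous and is affine on each simplex. Thus $E_1E_2p$ is constant on each simplex and has no singular part. It is therefore a linear combination of the normalized indicators $M_\tau$. By (3), $E_1E_2M_{P_\tau}=(d+1)(d+2)M_\tau$. So there are constants $c_\tau$ with

$$E_1E_2\Big(p-\sum_\tau c_\tau M_{P_\tau}\Big)=0.$$

Each $E_k$ is injective on compactly supported Lipschitz functions, because $\int yE_ky=(k+d/2)\int y^2$. Hence $p=\sum_\tau c_\tau M_{P_\tau}$.

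*Step 3: a gate for each term.* Lift $P=P_\tau$ to $\hat P\subset\mathbb R^d\times(0,1)$ using generic heights. Then $\hat P$ is in general position in $\mathbb R^{d+1}$, since each relevant determinant is a nonzero linear function of the heights. By the Fact, $M_{\hat P}$ is PL. Its hyperplanes are spanned by $d+1$ points with affinely independent projections, so none is vertical. By Lemma 2,

$$G(x,s)=\int_0^sM_{\hat P}(x,t)\,dt$$

is a spline. It vanishes if $s\le0$ or $x\notin\operatorname{conv}P$. For $s\ge1$ it is the marginal density $M_P(x)$. Since $\operatorname{conv}P\subset V$, the combination of these gates with coefficients $c_\tau$ is the required gate. ∎

**Proof of Lemma 4.** We use induction on $m$, for all $k$ at once. For $m=0$, take $h=p$.

Let $m\ge1$. After decreasing $\eta$, we may assume that $p$ has finitely many pieces. Write points as $(z,t)$, with $z=(x,y)\in\mathbb R^k\times I^{m-1}$. By Lemma 2, $f=\partial_tp$ is transverse. Let $g(t)$ be $1$ for $|t|\le\eta/4$, $0$ for $|t|\ge\eta/2$, and affine in between. Define $\tilde f$ by (1), with

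$$K>\sup|f|,\qquad 4K/\eta>\operatorname{ess\,sup}|\partial_tf|.$$

Then $\tilde f=f$ for $|t|\le\eta/4$, and $\tilde f=0$ if $|t|\ge\eta/2$ or $x\notin B_0$. In the two remaining strips, both arguments of $\sigma$ have nonzero $t$-derivative on each affine piece. The new hyperplanes are thus nonvertical, and $\tilde f$ is transverse. By Lemma 2,

$$q(z,t)=p(z,0)+\int_0^t\tilde f(z,s)\,ds$$

is a spline. It equals $p$ for $|t|\le\eta/4$ and vanishes for $x\notin B_0$. For $\pm t\ge\eta/2$ it equals a spline $q_\pm(z)$ independent of $t$.

By induction, $q_\pm$ agree on some $\mathbb R^k\times J^{m-1}$ with splines in $\mathcal S_c(B\times I^{m-1})$. By Lemma 3, these have gates $G_\pm$ carried by $B\times I^{m-1}$. For $y\in J^{m-1}$, put

$$p'(z,t)=q(z,t)-G_+(z,4t/\eta-2)-G_-(z,-4t/\eta-2).$$

This equals $p$ for $|t|\le\eta/4$ and vanishes for $|t|\ge3\eta/4$. Extend it by zero to all $t$. It vanishes unless $(x,t)$ lies in a compact subset of the box $B\times I\subset\mathbb R^{k+1}$. Applying the induction hypothesis to $p'$, with parameters $(k+1,m-1)$, gives $h$. ∎

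**Proof of Lemma 5.** Take a cubical grid of small mesh $a$. Consider the closed cubes that meet $C$, together with all their faces. For small $a$ they lie in $U$. For a $k$-dimensional face $\tau$, let $V_\tau$ be its relative interior times $(-a/2,a/2)^{d-k}$ in the normal coordinates. The box $V_\tau$ meets a face $\tau'$ only if $\tau\subset\tau'$.

Process the faces in order of nondecreasing dimension. We maintain that the residual $r$, which is $p$ minus the splines chosen so far, vanishes near every processed face. When $\tau$ is reached, $r$ vanishes near $\partial\tau$. So for small $\eta\le a/2$, its restriction to $\tau\times(-\eta,\eta)^{d-k}$, extended by zero in the directions of $\tau$, satisfies the hypothesis of Lemma 4. We obtain $h_\tau\in\mathcal S_c(V_\tau)$ equal to $r$ near $\tau$. It vanishes near all earlier faces, so the invariant is preserved. At the end, $\sum h_\tau=p$ on $C$.

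If $\tau$ misses $\operatorname{supp}p$, we can take $h_\tau=0$. Indeed, by induction its proper faces received zero, so $r$ already vanishes near $\tau$. For small $a$, all the remaining boxes lie in $N_\delta(\operatorname{supp}p)$.

For the last claim, take $C$ to be the closure of $N_\delta(\operatorname{supp}p)$. Then $p=\sum h_\tau$ everywhere. Add the gates that Lemma 3 gives for the $h_\tau$. ∎

**Proof of Lemma 6.** We first treat one affine function $\ell$. Let $G$ be a gate for $p$ carried by $N_\delta(\operatorname{supp}p)$. For $\gamma\ge3$ and $t\in[1/3,2/3]$, put

$$h_t(x)=G\big(x,\gamma(\ell(x)-t)\big).$$

Every finite convex combination of the $h_t$ is a spline that equals $p$ on $\{\ell\ge1\}$ and is supported in $\{\ell\ge0\}\cap N_\delta(\operatorname{supp}p)$. We show that one of them is within $\delta$ of $\phi(\ell)p$.

Let $\mu=\phi'(t)\,dt$ and $\bar h=\int h_t\,d\mu$. The substitution $s=\gamma(\ell(x)-t)$ gives

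$$\bar h(x)-\phi(\ell(x))p(x)=\frac1\gamma\int_0^1\big(G(x,s)-p(x)\big)\,\phi'\big(\ell(x)-s/\gamma\big)\,ds.$$

The $W^{2,\infty}$ norm of the integrand, as a function of $x$, is bounded independently of $s$ and $\gamma$. Fix $\gamma$ so that $\|\bar h-\phi(\ell)p\|\le\delta/2$.

Choose $t_1,\dots,t_\nu$ with $\phi(t_i)=(i-\frac12)/\nu$. Their empirical measure differs from $\mu$ by at most $1/\nu$ on every interval, including single points. Put $h^\nu=\frac1\nu\sum_ih_{t_i}$.

The function $(x,t)\mapsto h_t(x)$ is polynomial on the cells of an arrangement of finitely many hyperplanes, say $R$. Its second derivatives are bounded by some $A$. Neither $R$ nor $A$ depends on $\nu$. For almost every $x$, the function $t\mapsto D^2h_t(x)$ is constant on each of at most $R+1$ intervals, which omit at most $R$ points. Dominated convergence gives $D^2\bar h(x)=\int D^2h_t(x)\,d\mu$. Therefore

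$$|D^2h^\nu(x)-D^2\bar h(x)|\le(2R+1)A/\nu$$

almost everywhere. All supports lie in one compact set, so $\|h^\nu-\bar h\|\to0$. Take $\nu$ large.

Now apply this construction successively to $\ell_1,\dots,\ell_{2d}$, with a smaller tolerance $\delta'$. No step changes the function on $\mathcal A$. Each step enlarges the support by at most $\delta'$, and step $i$ confines it to $\{\ell_i\ge0\}$. Multiplication by $\phi(\ell_i)$ is bounded on $W^{2,\infty}$, so the total error is $O(\delta')$. All three conclusions hold for small $\delta'$. ∎

### 8.2 Proofs of Theorems

Each theorem uses the one before it.

**Proof of Theorem 1 (Local Patching).** Choose closed boxes $\mathcal A_1,\dots,\mathcal A_m$ whose interiors cover $C$ and with $\mathcal A_l^+\subset U$. Choose $\lambda>0$ so that the $\lambda$-ball about each point of $C$ lies in one of them. Put

$$\chi=1-\prod_l(1-\chi_{\mathcal A_l}).$$

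These choices depend only on $C$ and $U$. By Lemma 5, some $r_0\in\mathcal S_c(\mathbb R^d)$ equals $p$ on $\operatorname{supp}\chi$, which contains $C$. Run (2) with $m\delta<\lambda$, and set $h=\sum_lh_l=r_0-r_m$. Then $h\in\mathcal S_c(U)$.

The residual $r_l$ vanishes on $\mathcal A_l$, and $\operatorname{supp}r_m\subset N_{m\delta}(\operatorname{supp}r_l)$ for every $l$. Hence $r_m=0$ on $C$, and $h=p$ there.

Each step satisfies $\|r_l-(1-\chi_{\mathcal A_l})r_{l-1}\|\le\delta$. Since $\chi r_0=\chi p$, we obtain

$$\|h-\chi p\|\le c\,\delta,\qquad \|\chi p\|\le c\,\|p\|_U,$$

where $c$ depends only on the chosen cutoffs. If $p=0$, take $h=0$. Otherwise require also that $\delta\le\|p\|_U$. The theorem follows with $\Lambda=2c$. ∎

**Proof of Theorem 2 (Lagrangian Repair).**

*Step 1: smooth functions are limits of splines.* A smooth function near a closed ball is a $C^2$ limit of polynomials on that ball. Every polynomial is a sum of univariate polynomials in linear forms [14]. A univariate polynomial is a $W^{2,\infty}$ limit of splines on any bounded interval: approximate its second derivative by step functions and integrate twice.

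*Step 2: local coordinates.* For $x\in L$, choose a limit chart $\alpha=\alpha_i$ around $\iota(x)$, and write $\alpha_j=\alpha_{i,j}$. Compose these charts with one fixed linear symplectic map, so that the $u$-component of $\alpha\circ\iota$ is a coordinate system near $x$. Let $B_s$ be the ball of radius $s\varepsilon$ about $x$ in these coordinates. For small $\varepsilon$,

$$\alpha\circ\iota(u)=(u,\nabla S(u))$$

near $\overline B_6$, with $S$ smooth. These choices do not involve $j$, and finitely many of the balls $B_1$ cover $C$.

Start from the constant sequence $\iota_j=\iota$. It suffices to prove the following induction step. Suppose $\iota_j\to\iota$, $\iota_j^*\omega=0$, and $\iota_j$ is polyhedral on a fixed open neighborhood $\Omega$ of a closed set $D'$. Then we can change $\iota_j$ inside $B_3$, leaving it unchanged on a fixed neighborhood of $D'$, so that the same properties hold for $D'\cup\overline B_1$.

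*Step 3: generating functions.* Choose open sets with

$$D'\subset\Omega_1,\qquad \overline\Omega_1\subset\Omega_2,\qquad \overline\Omega_2\subset\Omega_3,\qquad \overline\Omega_3\subset\Omega.$$

Write $\alpha_j\circ\iota_j=(u_j,v_j)$ on $B_6$. By Lemma 1(a), $u_j\to\mathrm{id}$ and $v_j\to\nabla S$. By Lemma 1(b), the restriction of $u_j$ to $B_5$ has an inverse on a fixed neighborhood of $\overline B_4$, and this inverse converges to the identity. By Lemma 1(c), the graph of $v_j\circ u_j^{-1}$ is Lagrangian. So $v_j\circ u_j^{-1}=\nabla S_j$ on $B_4$. After normalizing constants,

$$\|S_j-S\|_{B_4}\to0.$$

Put $U=\Omega_3\cap B_4$. For large $j$ we have $u_j^{-1}(U)\subset\Omega$. The graph of $\nabla S_j$ over $U$ is therefore a polyhedron, and $S_j$ is a spline on $U$.

*Step 4: the patch.* By Step 1, choose splines $T_j$ with $\|T_j-S\|_{B_4}\to0$. Apply Theorem 1 to $S_j-T_j$ on $U$, with the compact set $\overline\Omega_2\cap\overline B_3$. We obtain $h_j\in\mathcal S_c(U)$ equal to $S_j-T_j$ on that set. Since $\Lambda$ does not depend on $j$, we have $\|h_j\|\to0$.

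Let $\theta$ be smooth, equal to $1$ on $B_2$, and compactly supported in $B_3$. Put

$$\Delta_j=\theta\,(T_j+h_j-S_j).$$

Then $\|\Delta_j\|\to0$, and $\Delta_j=0$ on $\Omega_2\cap B_4$. On $B_2$, the function $S_j+\Delta_j=T_j+h_j$ is a spline. Define

$$\iota_j'=\alpha_j^{-1}\circ\big(u_j,\ \nabla(S_j+\Delta_j)\circ u_j\big)\quad\text{on }B_3,$$

and $\iota_j'=\iota_j$ elsewhere.

For large $j$ this is well defined by Lemma 1(b). Since $u_j\to\mathrm{id}$ uniformly, $\iota'_j$ agrees with $\iota_j$ near $\partial B_3$ and on $\Omega_1$. Parts (a) and (b) of Lemma 1 give $\iota_j'\to\iota$. Part (c) shows that $\alpha_j^{-1}$ is symplectic, and then that $(\iota_j')^*\omega=0$. Finally, $u_j(B_{3/2})\subset B_2$, so $\iota_j'$ is polyhedral on $B_{3/2}$. It is thus polyhedral on the fixed neighborhood $\Omega_1\cup B_{3/2}$ of $D'\cup\overline B_1$. ∎

**Proof of Theorem 3 (Repair of Maps).** Give $X\times Y$ the form $(-\omega)\oplus\omega'$. Products of charts, composed with $(u,v)\mapsto(u,-v)$ in the first factor, form a PL model. The map $\iota=(\mathrm{id},F)$ is a Lagrangian embedding, and it is polyhedral near $D$.

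Apply Theorem 2 with $D$ and a compact neighborhood $C'$ of $C$, and write $\iota_j=(a_j,b_j)$. Then $a_j\to\mathrm{id}$ and $b_j\to F$, with equality near $D$ and off a fixed compact set. By Lemma 1(b), both are bi-Lipschitz homeomorphisms.

Put $F_j=b_j\circ a_j^{-1}$. Then $F_j\to F$, and $F_j=F$ near $D$ and off the fixed compact set. By Lemma 1(c), the map $(\mathrm{id},F_j)=\iota_j\circ a_j^{-1}$ pulls the product form back to zero, so $F_j$ is symplectic. Its graph is polyhedral over $a_j(\operatorname{int}C')$, which contains a fixed neighborhood of $C$. Hence $F_j$ is PL there. ∎

**Proof of Theorem 4 (Existence and Uniqueness).** Cover the manifold by finitely many compact sets, each inside a smooth Darboux chart. We add them one at a time.

Suppose an open neighborhood $W_1$ of a compact set $C_1$ has a PL model. Let $\beta:W_2\to\mathbb R^{2n}$ be a smooth Darboux chart, and let $C_2\subset W_2$ be compact. Choose open sets $W_i'\supset C_i$ with compact closure in $W_i$. Put

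$$W=W_1\cap W_2,\qquad C=\overline{W_1'}\cap\overline{W_2'}.$$

Apply Theorem 3 to the identity of $W$, with the given model on the source and the constant model $\beta$ on the target. The resulting maps $F_j$ are the identity off a fixed compact subset of $W$. Extend them by the identity to $W_2$.

The charts $\beta\circ F_j$ are bi-Lipschitz and symplectic, and they converge to $\beta$. Their transitions with the old charts are PL near $C$. So the old charts restricted to $W_1'$, together with $\beta\circ F_j$ restricted to $W_2'$, form a PL model on the neighborhood $W_1'\cup W_2'$ of $C_1\cup C_2$. This proves existence.

If uniqueness failed, there would be indices $j_m,k_m\to\infty$ for which the corresponding atlases are not PL symplectomorphic. The two sequences of atlases so selected are again PL models. Theorem 3, applied to the identity with $C$ equal to the whole manifold, gives a contradiction. ∎

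### 8.3 Proofs of Corollaries

**Proof of Corollary 1.** Apply Theorem 2 with $C=L$ and $D=\emptyset$. Let $\pi$ be a tubular retraction onto $L$. Then $\pi\circ\iota_j\to\mathrm{id}$, so $\iota_j$ is injective by Lemma 1(b). Its image is a compact polyhedron. By Step 3 in the proof of Theorem 2, this image is locally the graph of the gradient of a spline in linear symplectic coordinates. It is therefore a PL submanifold whose top-dimensional simplices are Lagrangian. ∎

**Proof of Corollary 2.** Choose a compact set $C\subset V$ with $\operatorname{supp}F\subset\operatorname{int}C$. Let $D$ be the complement of $\operatorname{int}C$, together with the polytope if one is given. Apply Theorem 3 with the constant models. Each $F_j$ is PL everywhere and is the identity off $C$, so it has finitely many affine pieces. Every such map is computed by a ReLU network [1]. ∎

**Proof of Corollary 3.** Take a PL model from Theorem 4. Choose a smooth partition of unity $\theta_i$ and compact sets $Z_i\subset O_i$ with $\operatorname{supp}\theta_i\subset\operatorname{int}Z_i$.

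A compact manifold with a PL atlas has a finite triangulation that is PL in every chart [7, Chapter III]. Let $\Psi:|\mathcal K|\to X$ be such a triangulation for the $j$-th atlas. Subdivide it so that every simplex whose image meets $Z_i$ maps into $O_i$, with $\alpha_{i,j}\circ\Psi$ affine on it. Then $\Psi$ is bi-Lipschitz, and $\Psi^*\omega=(\alpha_{i,j}\circ\Psi)^*\omega_0$ is constant and nondegenerate on each such top-dimensional simplex. All simplices through a given point can use the same index $i$. This gives both agreement on faces and the PL Darboux charts.

For the last claim, embed $X$ in Euclidean space, with tubular retraction $\pi$. Near $Z_i$, put $e_{i,j}=\alpha_i^{-1}\circ\alpha_{i,j}$, which converges to the identity. For large $j$, the weight $w_{i,j}=\theta_i\circ e_{i,j}$ vanishes near $\partial Z_i$, so we may extend it by zero outside $Z_i$. Define

$$H_j=\pi\Big(\sum_iw_{i,j}\,e_{i,j}\Big/\sum_iw_{i,j}\Big).$$

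By Lemma 1, $H_j\to\mathrm{id}$, and $H_j$ is a bi-Lipschitz homeomorphism for large $j$. On each simplex, $H_j\circ\Psi$ is built from smooth functions of affine maps, so it is smooth. Its derivative is injective there because it is bi-Lipschitz. Thus $H_j\circ\Psi$ is a smooth triangulation. ∎
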